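# A Sharp Bound on the Regularization Parameter of a Newton Method for Variational Inequalities with Inequality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Newton method of Taji and Fukushima for variational inequalities with convex constraints uses a positive definite matrix $G$ to define both its merit function and its multiplier estimates. Their analysis assumes Slater's condition and $\|G\|<2\mu$, where $\mu$ is the modulus of strong monotonicity. We show that the best constant is 4, and that no other merit function or damping rule can raise it. If $\|G\|\le4\mu$, and the feasible set is bounded or the starting point is feasible, then an Armijo search on their penalty function converges for every large penalty parameter. Suppose instead that the dimension is at least four and two eigenvalues of $G$ exceed $4\mu$, as for $G=\gamma I$ with $\gamma>4\mu$. We construct a problem with an affine mapping, analytic convex constraints and a compact feasible set on which the method fails. From an open set of starting points, the iterates stay away from the solution for all step sizes in $[0,1]$ and all multipliers that the method allows.

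# 1 Introduction

This paper concerns the variational inequality problem, which asks for a point $x^*\in S$ with

$$\langle F(x^*),x-x^*\rangle\ge0\quad\text{for all } x\in S. \tag{1}$$

Here $F:R^n\to R^n$ is of class $C^1$ and strongly monotone with modulus $\mu>0$, and

$$S=\{x\in R^n\mid c_i(x)\le0,\ i=1,\dots,m\} \tag{2}$$

is given by convex $C^2$ functions satisfying Slater's condition.

The classical Newton method for (1) linearizes $F$ and keeps the set $S$. Marcotte and Dussault [9] globalized it, for compact $S$, by a line search on the gap function, which needs no knowledge of $\mu$. Taji, Fukushima and Ibaraki [12] used instead the regularized gap function of Fukushima [4]. That function contains a symmetric positive definite matrix $G$, and they obtained descent when $\|G\|<2\mu$.

To make the subproblems finitely solvable, Taji and Fukushima [10] replaced $S$ by its outer approximation

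$$T(x)=\{x'\mid c_i(x)+\langle\nabla c_i(x),x'-x\rangle\le0,\ i=1,\dots,m\}. \tag{3}$$

At the current point $x$, their method first evaluates the merit function of [11],

$$f(x)=\max\Big\{-\langle F(x),h\rangle-\tfrac12\langle h,Gh\rangle\ \Big|\ x+h\in T(x)\Big\}. \tag{4}$$

It takes a Lagrange multiplier $\lambda$ of this quadratic program and forms $M=F'(x)+\sum_i\lambda_i\nabla^2c_i(x)$, where $F'$ is the Jacobian. It then finds the point $\bar x\in T(x)$ such that

$$\langle F(x)+M(\bar x-x),x'-\bar x\rangle\ge0\quad\text{for all } x'\in T(x), \tag{5}$$

and searches the segment $[x,\bar x]$ using a penalty function built from $f$. The descent and convergence theorems of [10] again assume $\|G\|<2\mu$.

In [12] this condition only restricts the merit function, because the direction does not depend on $G$. In (5), however, $G$ enters the direction through $\lambda$. One may therefore ask whether a better merit function would remove the condition, or whether the direction itself becomes unusable.

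The later work known to us does not decide this. Fischer [3] also takes multipliers from an auxiliary quadratic program, in a local analysis for nonlinear programs. Recent results on variational inequalities with linearized constraints [14, 15] concern the rates of first-order methods. Failures of Newton's method in convex minimization are given in [1, 8], where the Newton direction still descends on the objective. Closest in spirit is the example of Wächter and Biegler [13], which defeats a class of interior point methods independently of the merit function. It relies on a nonconvex constraint.

In this paper we show that the direction itself fails, and for $G=\gamma I$ we find exactly where. When $\|G\|\le4\mu$, and $S$ is bounded or the starting point is feasible, the penalty function of [10] with a large parameter gives convergence (Theorem 3.1). Our main result (Theorem 4.1) applies when $n\ge4$ and two eigenvalues of $G$ exceed $4\mu$. It gives a problem with bounded $S$, and a compact set $U$ with nonempty interior, such that $x^*\notin U$ and $[x,\bar x]\subset U$ whenever $x\in U$. No rule for choosing step sizes in $[0,1]$ can leave $U$, even a nonmonotone rule or one that knows $x^*$. The mapping in the example is affine, so the classical Newton method solves the same problem in one step.

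# 2 Preliminaries

This section fixes the notation and records two elementary facts. The assumptions stated with (1) and (2) hold throughout. We fix a point $\hat x$ with $c_i(\hat x)<0$ for all $i$, and write $\|d\|_G^2=\langle d,Gd\rangle$. Convexity gives $S\subset T(x)$ for all $x$.

The maximizer $h$ in (4) and its multipliers $\lambda$ are characterized by

$$\begin{gathered}F(x)+Gh+\sum_i\lambda_i\nabla c_i(x)=0,\qquad x+h\in T(x),\\ \lambda_i\ge0,\qquad \lambda_i[c_i(x)+\langle\nabla c_i(x),h\rangle]=0\quad(i=1,\dots,m).\end{gathered} \tag{6}$$

We denote the set of these multipliers by $\Lambda(x)$. If $h=0$, then $x=x^*$. Taking the inner product of the first equation with $h$ gives

$$\langle F(x),h\rangle=-\|h\|_G^2+\sum_i\lambda_ic_i(x). \tag{7}$$

For each $\lambda\in\Lambda(x)$ we have $\langle d,Md\rangle\ge\mu\|d\|^2$ for all $d$, so (5) has a unique solution $\bar x$. We call $\bar x$ a *Newton point* and $d=\bar x-x$ a *Newton direction* at $x$. A *damped Newton sequence* is any sequence $x^{k+1}=x^k+t_kd^k$ in which $d^k$ is a Newton direction at $x^k$ and $t_k\in[0,1]$.

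**Lemma 2.1** *When $x$ ranges over a bounded set, the vectors $h$, the multipliers $\lambda\in\Lambda(x)$ and the Newton directions $d$ are bounded.*

**Proof.** Comparing $h$ with the feasible choice $\hat x-x$ in (4) bounds $h$. By convexity and (6),

$$-\sum_i\lambda_ic_i(\hat x)\le\sum_i\lambda_i\langle\nabla c_i(x),x+h-\hat x\rangle=\langle F(x)+Gh,\hat x-x-h\rangle .$$

This bounds $\lambda$, and hence $M$. Finally, (5) with $x'=\hat x$ gives

$$\mu\|d\|^2\le\langle F(x),\hat x-x-d\rangle+\langle Md,\hat x-x\rangle,$$

which bounds $d$. □

The method is invariant under linear changes of variables. For a nonsingular matrix $Q$, replace $F$, $c_i$ and $G$ by $Q^TF(Q\,\cdot)$, $c_i(Q\,\cdot)$ and $Q^TGQ$. Substitution in (5) and (6) shows that the multipliers are unchanged, and that $Q$ maps the new Newton points to the old ones.

# 3 Global convergence up to the bound

In this section we show that the penalty function of [10],

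$$\theta_r(x)=f(x)+rv(x),\qquad v(x)=\sum_i\max(0,c_i(x)),$$

remains usable when $\|G\|\le4\mu$. Put

$$\Phi(x,\lambda)=\tfrac12\Big\|F(x)+\sum_i\lambda_i\nabla c_i(x)\Big\|_{G^{-1}}^2-\sum_i\lambda_ic_i(x).$$

Duality for (4) gives $f\le\Phi(\cdot,\lambda)$ for every $\lambda\ge0$, with equality at $x$ if $\lambda\in\Lambda(x)$. For such $\lambda$ we define

$$\Delta=rv(x)-\langle\nabla_x\Phi(x,\lambda),d\rangle=rv(x)+\langle h,Md\rangle-\langle F(x)+Gh,d\rangle, \tag{8}$$

where the second equality uses (6). A Newton direction satisfies $c_i(x+td)\le(1-t)c_i(x)+o(t)$. Therefore

$$\theta_r(x+td)\le\theta_r(x)-t\Delta+o(t)\qquad(t\downarrow0). \tag{9}$$

For fixed $r$, Lemma 2.1 and the continuity of $\nabla_x\Phi$ and $\nabla c_i$ make the remainder uniform for $x$ in a bounded set.

The next lemma refines the computation in [10, Theorem 4.1] by keeping two squares that are discarded there.

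**Lemma 3.1** *Let $\|G\|\le4\mu$ and $x\ne x^*$. Suppose that $h$ and $\lambda$ satisfy (6), that $r>\|\lambda\|_\infty$, and that $\langle F(x)+Md,h-d\rangle\ge0$. Then $\Delta>0$.*

By (5), the condition on $d$ holds for the Newton direction.

**Proof.** From (7) and (8) we obtain

$$\begin{aligned}\Delta={}&\Big(rv(x)-\sum_i\lambda_ic_i(x)\Big)+\langle F(x)+Md,h-d\rangle\\&+\|h-\tfrac12d\|_G^2+\Big(\langle d,Md\rangle-\tfrac14\|d\|_G^2\Big).\end{aligned} \tag{10}$$

All four terms are nonnegative. Suppose that they all vanish. Then $\sum_i\lambda_ic_i(x)=0$ and $h=d/2$, so (7) gives $\langle F(x),d\rangle=-\frac12\|d\|_G^2$. The second and fourth terms give

$$\langle F(x),d\rangle=-\langle d,Md\rangle=-\tfrac14\|d\|_G^2.$$

Hence $d=h=0$, which contradicts $x\neq x^*$. □

The following algorithm differs from that of [10] in one respect. Its Armijo test uses the predicted decrease $\Delta$ instead of the directional derivative, as is customary for nonsmooth penalty functions (see [2]).

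## Algorithm

**Step 0** Fix $x^0$, $G$, $r>0$ and $\beta,\sigma\in(0,1)$. Put $k:=0$.

**Step 1** Solve (4) at $x^k$, and stop if $h=0$. Otherwise take any $\lambda^k\in\Lambda(x^k)$, and compute the Newton direction $d^k$ and the number $\Delta_k$ in (8).

**Step 2** Let $t_k$ be the largest $t\in\{1,\beta,\beta^2,\dots\}$ with

$$\theta_r(x^k+td^k)\le\theta_r(x^k)-\sigma t\Delta_k. \tag{11}$$

Put $x^{k+1}:=x^k+t_kd^k$, increase $k$ by one, and return to Step 1.

**Theorem 3.1** *Let $\|G\|\le4\mu$, and suppose that $S$ is bounded or $x^0\in S$. There is a number $\bar r$, depending on the problem, $G$ and $x^0$, such that for every $r\ge\bar r$ the algorithm is well defined and either stops at $x^*$ or converges to $x^*$.*

**Proof.** We first choose a number $V>v(x^0)$ and a bounded set $X$ containing $x^0$, both independent of $r$.

If $S$ is bounded, let $V=v(x^0)+1$ and $X=\{x\mid v(x)\le V\}$. This set is bounded because $v$ is convex and its level set $S$ is nonempty and bounded.

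Otherwise $x^0\in S$. Let $V=\frac13\min_i|c_i(\hat x)|$ and $X=\{x\mid v(x)\le V,\ f(x)\le f(x^0)\}$. If $v(x)\le V$, then $x+\frac14(\hat x-x)\in S$. Using this point in (4) gives

$$f(x)\ge\tfrac14\langle F(\hat x),x-\hat x\rangle+\tfrac\mu8\|x-\hat x\|^2,$$

so $X$ is again bounded.

By Lemma 2.1, the segments $[x,\bar x]$ with $x\in X$ lie in a bounded set. On that set $f$ has a lower bound $\ell$, as the choice $h=\hat x-x$ in (4) shows. Choose $\bar r$ so that

$$\bar r\ge\|\lambda\|_\infty+1\quad(x\in X,\ \lambda\in\Lambda(x)),\qquad \bar r\,(V-v(x^0))\ge f(x^0)-\ell .$$

Let $r\geq\bar r$, and suppose that $x^k\in X\setminus\{x^*\}$ and $\theta_r(x^k)\le\theta_r(x^0)$. By Lemma 3.1 and (9), Step 2 terminates with $\theta_r(x^{k+1})\le\theta_r(x^0)$. Thus

$$rv(x^{k+1})\le f(x^0)-\ell+rv(x^0)\le rV.$$

When $x^0\in S$, we also have $f(x^{k+1})\le f(x^0)$. By induction, all iterates lie in $X$.

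If the algorithm does not stop, (11) gives $\sum_kt_k\Delta_k<\infty$. Suppose that a subsequence of $\{x^k\}$ converges to some $x\ne x^*$. By Lemma 2.1 we may assume that the corresponding $h^k,\lambda^k,d^k$ converge too. Their limits satisfy the hypotheses of Lemma 3.1, so $\Delta_k$ has a positive limit along the subsequence. The uniformity in (9) then bounds $t_k$ away from zero along it, a contradiction. □

**Remark 3.1** Beyond $2\mu$, no single $r$ need give descent at every point. Take $F(x)=\mu x$ on $R$, the constraints $\pm x-1\le0$, and $G=\gamma>2\mu$. For large $x$ we have $d=-x$ and

$$\theta_r(x)=\mu x(x-1)-\tfrac\gamma2(x-1)^2+r(x-1).$$

For each fixed $r$, the direction $d$ is an ascent direction when $x$ is large enough.

# 4 Failure of every line search beyond the bound

In this section $n\ge4$, and the eigenvalues $\gamma_1\ge\dots\ge\gamma_n$ of $G$ satisfy $\gamma_2>4\mu$.

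The construction has two parts. First we find a field of positive semidefinite matrices $B$ which, added to the Jacobian, makes the Newton steps circle around the solution. These matrices annihilate the vector $h$ of (4). We then use that property to build convex constraints whose Hessians, weighted by the multipliers of (4), approximate $B$.

Choose $Q$ with $Q^TGQ=I$ and $Q^TQ=\mathrm{diag}(1/\gamma_1,\dots,1/\gamma_n)$. By the invariance noted in Section 2, we may take $G=I$, provided that our mapping satisfies

$$\tfrac12(F'+F'^T)\succeq\mathrm{diag}(\mu/\gamma_1,\dots,\mu/\gamma_n). \tag{12}$$

Fix constants $a,\kappa,\nu,b$ with

$$\mu/\gamma_2<a<\tfrac14,\qquad 2a<\kappa<\tfrac12,\qquad \nu=a-\mu/\gamma_2,\qquad b=2+\mu/\gamma_n .$$

This is the only place where $\gamma_2>4\mu$ is used.

We begin in $R^{n-1}$, whose points we write as $w=(u,z,z')\in\mathbb C\times R\times R^{n-4}$. Here $\mathbb C$ is identified with the Euclidean plane. For a large number $\omega$, define

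$$\begin{aligned}C&=\{w\mid z\ge0,\ |u|+\omega z\le1,\ \|z'\|_\infty\le1\},\\ F_0(w)&=\big((a+\mathrm i\omega)u,\ bz-1/\omega,\ bz'\big).\end{aligned} \tag{13}$$

For $n=4$, the set $C$ is a low circular cone over the unit disk. The Jacobian $A$ of $F_0$ has symmetric part $\mathrm{diag}(a,a,b,\dots,b)$. The zero $w^\circ=(0,1/(b\omega),0)$ of $F_0$ is an interior point of $C$.

Let $\Pi_C$ be the projection onto $C$, and put

$$h_0(w)=\Pi_C(w-F_0(w))-w .$$

This mapping is Lipschitz continuous. For $u\ne0$, the intended Newton point is the following point on the rim of the cone:

$$p(w)=\Big(q\frac u{|u|},0,0\Big),\qquad q=\frac1{2\omega}-\mathrm i\sqrt{1-\frac1{4\omega^2}} .$$

Finally, for $\delta>0$, define the thickened annulus

$$K=\{w\mid \kappa/\omega\le|u|\le1+\delta,\ |z|\le\delta,\ \|z'\|_\infty\le\delta\}.$$

**Lemma 4.1** *One can choose $\omega$, $\delta$ and a continuous field $B$ of symmetric positive semidefinite matrices on $K$ so that, for every $w\in K$:*

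*(a) $h_0(w)\ne0$ and $B(w)h_0(w)=0$;*

*(b) the point $p=p(w)\in C$ satisfies*

$$\langle F_0(w)+(A+B(w))(p-w),w'-p\rangle\ge0\quad\textit{for all } w'\in C; \tag{14}$$

*(c) $[w,\bar w]\subset K$ whenever $\|\bar w-p(w)\|\le\delta$.*

**Proof.** The vector $N=(qu/|u|,\omega,0)$ is an outward normal to $C$ at $p$. Define

$$\eta=-\frac{\langle F_0(p),h_0\rangle}{\langle N,h_0\rangle},\qquad g=F_0(p)+\eta N,$$

so that $\langle g,h_0\rangle=0$. We claim that, for large $\omega$,

$$\langle N,h_0\rangle>0,\qquad\eta>0,\qquad\langle g,w-p\rangle>0 \tag{15}$$

at every $w=(u,0,0)$ with $\kappa/\omega\le|u|\le1$.

By rotational symmetry, we may suppose that $u=s$ is real and positive. All estimates below are uniform in $s$. Write $1-a-\mathrm i\omega=\rho q'$ with $\rho>0$ and $|q'|=1$. Then $w-F_0(w)=(s\rho q',1/\omega,0)$, and its projection onto $C$ is

$$H=w+h_0=\Big(\tau q',\frac{1-\tau}\omega,0\Big),\qquad \tau=\min\Big\{1,\frac{s\rho}{1+\omega^{-2}}\Big\}.$$

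Indeed, the residual $((s\rho-\tau)q',\tau/\omega,0)$ is a positive multiple of the normal $(q',\omega,0)$ if $\tau<1$. If $\tau=1$, it is a nonnegative combination of that normal and $(0,-1,0)$. Note that $\tau=\min\{1,s\omega\}+O(\omega^{-2})$.

The argument of $q/q'$ is

$$\vartheta=\arcsin\frac1{2\omega}-\arctan\frac{1-a}\omega=\frac{a-1/2}\omega+O(\omega^{-3}).$$

Hence

$$\langle q,q'\rangle=1+O(\omega^{-2}),\qquad \langle(a+\mathrm i\omega)q,q'\rangle=a\cos\vartheta-\omega\sin\vartheta=\tfrac12+O(\omega^{-2}).$$

It follows that

$$\begin{aligned}
\langle N,w\rangle&=s/(2\omega),&\qquad\langle F_0(p),w\rangle&=s\omega\,(1+O(\omega^{-2})),\\
\langle N,H\rangle&=1+O(\omega^{-2}),&\langle F_0(p),H\rangle&=\tau/2+O(\omega^{-2}),\\
\langle N,p\rangle&=1,&\langle F_0(p),p\rangle&=a.
\end{aligned}$$

Since $\kappa\le s\omega\le\omega$, the first two rows give $\langle N,h_0\rangle=1+O(\omega^{-1})$ and $0<\eta\le2\omega$ for large $\omega$. Using $\langle g,h_0\rangle=0$ and the last two rows, we get

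$$\langle g,w-p\rangle=\langle g,H-p\rangle=\frac\tau2-a+O(\omega^{-1})\ge\frac\kappa2-a-O(\omega^{-1}).$$

As $\kappa>2a$, this proves (15). Fix such an $\omega>1$.

By continuity and compactness, (15) holds on all of $K$ when $\delta$ is small. Since $\kappa<\frac12$, we may also require $\delta\le(\frac12-\kappa)/\omega$. Set

$$B(w)=\frac{gg^T}{\langle g,w-p\rangle}.$$

Then (a) holds. Also $B(w)(p-w)=-g$, so the first vector in (14) equals $F_0(p)-g=-\eta N$. This proves (b).

For (c), consider the convex subset of $K$ consisting of the points whose first component $\tilde u$ satisfies $\langle\tilde u,u/|u|\rangle\ge\kappa/\omega$. It contains $w$. It also contains $\bar w$, because $\mathrm{Re}\,q-\delta\ge\kappa/\omega$. □

We next construct the functions that carry the Hessians $B(w)$. The idea of prescribing top-order derivatives by perturbations that are small in lower order is familiar from convex integration [5]. Here we also need (4) to select a perturbed constraint only where its Hessian is the desired one. Inequality (16) below ensures this.

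**Lemma 4.2** *There are $\alpha>0$ and real analytic functions $\Psi_w:R^{n-1}\to R$, $w\in K$, such that $\nabla^2\Psi_w\succeq-\nu I$ everywhere, $\nabla^2\Psi_w(0)=B(w)$, and*

$$\langle\nabla\Psi_w(\xi),h_0(w)\rangle\le\alpha e^{-\|\xi\|^2/2},\quad\textit{with equality at }\xi=0. \tag{16}$$

*The gradients and Hessians are continuous in $(w,\xi)$. Both $|\Psi_w(\xi)|$ and $(1+\|\xi\|)\|\nabla\Psi_w(\xi)\|$ are bounded uniformly in $(w,\xi)$.*

**Proof.** Let $L=1+\max_K\|h_0\|^{-1}$ and $\alpha=\nu/(5L)$. For $\zeta>0$ put

$$\psi(\xi)=\sqrt{\zeta^2+\zeta\langle\xi,B(w)\xi\rangle/\alpha}-\zeta .$$

This function is convex and analytic, with $\psi(0)=0$ and $\nabla^2\psi(0)=B(w)/\alpha$. By Lemma 4.1(a), it is constant in the direction $h_0=h_0(w)$. Since $\|\nabla\psi\|\le\sqrt{\zeta\|B(w)\|/\alpha}$, we can fix $\zeta$ so that

$$\|\nabla\psi\|\le\min\{1,\,1/(4\|h_0\|)\}\quad\text{for all } w\in K.$$

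Define

$$\Theta(\xi)=\frac{\langle h_0,\xi\rangle}{\|h_0\|^2}+\psi(\xi),\qquad\Psi_w(\xi)=\alpha e^{-\|\xi\|^2}\Theta(\xi).$$

The function $\Theta$ is convex, vanishes at $0$, and satisfies $\|\nabla\Theta\|\le L$. The continuity and boundedness assertions follow, as does $\nabla^2\Psi_w(0)=B(w)$. With $t=\|\xi\|$, the product rule gives

$$\nabla^2\Psi_w(\xi)\succeq-\alpha L(6t+4t^3)e^{-t^2}I\succeq-5\alpha LI=-\nu I .$$

Finally,

$$\langle\nabla\Psi_w(\xi),h_0\rangle=\alpha e^{-t^2}\Big(1-\frac{2\langle h_0,\xi\rangle^2}{\|h_0\|^2}-2\langle h_0,\xi\rangle\psi(\xi)\Big)\le\alpha e^{-t^2}\Big(1+\frac{t^2}2\Big),$$

which proves (16). □

We can now define the problem. Let $\varepsilon>0$ be small. Choose points $w_1,\dots,w_J\in K$ such that every point of $K$ is within $\varepsilon^2$ of one of them. Choose a polytope $P\subset C$ such that every point of $C$ is within $\varepsilon$ of $P$. Put

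$$\varphi_0(w)=\frac\nu2\|w\|^2+\frac{\alpha\varepsilon}2,\qquad \varphi_j(w)=\frac\nu2\|w\|^2+\varepsilon^2\Psi_{w_j}\Big(\frac{w-w_j}\varepsilon\Big)\quad(1\le j\le J).$$

These functions are convex and analytic by Lemma 4.2. For $x=(w,y)\in R^{n-1}\times R$, let

$$F(x)=\big(F_0(w)-\nu w,\ by+1/\varepsilon\big). \tag{17}$$

This affine mapping satisfies (12). The constraints are the facet inequalities of $P$, imposed on $w$, together with

$$y-1\le0,\qquad\varphi_j(w)-y/\varepsilon\le0\quad(0\le j\le J). \tag{18}$$

Let $U=K\times[-1,1]$.

**Lemma 4.3** *As $\varepsilon\to0$, the Newton points at $x=(w,y)\in U$ satisfy $\bar x=(p(w),0)+o(1)$, uniformly in $x\in U$ and $\lambda\in\Lambda(x)$.*

**Proof.** All estimates in this proof are uniform in $x$, in the multipliers, and in $j$.

*A common reduction.* Both subproblems (4) and (5) are variational inequalities over $T(x)$ with a mapping of the form

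$$x'\mapsto F(x)+\mathrm{diag}(D,b')(x'-x),\qquad b'\in\{1,b\}.$$

Suppose that $D=D_0+o(1)$, where $D_0$ is bounded and has symmetric part at least $aI$. Let $(\tilde w,\tilde y)$ be the solution, and let $\pi_0,\dots,\pi_J$ be any multipliers of the linearized constraints involving the $\varphi_j$.

The linearizations of the $\varphi_j$ at $w$ are uniformly bounded on $C$. Thus $-O(\varepsilon)\le\tilde y\le1$, and the last component of the mapping at the solution is $1/\varepsilon+O(1)>0$. Consequently $\tilde y$ takes its least feasible value:

$$\tilde y=\varepsilon\max_j\{\varphi_j(w)+\langle\nabla\varphi_j(w),\tilde w-w\rangle\}=O(\varepsilon). \tag{19}$$

The bound $\tilde y\le1$ is therefore inactive, and the stationarity equation for the last variable gives $\sum_j\pi_j=1+O(\varepsilon)$. Since $\nabla\varphi_j(w)=\nu w+O(\varepsilon)$, the remaining stationarity equations yield

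$$\langle F_0(w)+D_0(\tilde w-w),w'-\tilde w\rangle\ge-o(1) \tag{20}$$

for all $w'\in P$, and hence for all $w'\in C$.

Let $\tilde w_0$ solve the variational inequality over $C$ with mapping $w'\mapsto F_0(w)+D_0(w'-w)$. Test that inequality at $\tilde w$, and add (20) with $w'=\tilde w_0$. We obtain

$$a\|\tilde w-\tilde w_0\|^2\le o(1). \tag{21}$$

*The quadratic program.* Here $D=D_0=I$. Let $h_w$ denote the first $n-1$ components of the maximizer in (4). By (21), $h_w=h_0(w)+o(1)$. The multipliers $\lambda_0,\dots,\lambda_J$ sum to $1+O(\varepsilon)$.

By (19) and complementarity, $\lambda_j>0$ is possible only when $j$ maximizes

$$s_j=\frac1\varepsilon\Big(\varphi_j(w)+\langle\nabla\varphi_j(w),h_w\rangle-\frac\nu2\|w\|^2-\nu\langle w,h_w\rangle\Big).$$

We have $s_0=\alpha/2$. For $j\ge1$, put $\xi_j=(w-w_j)/\varepsilon$. Since $h_0$ is Lipschitz continuous, $\|h_w-h_0(w_j)\|\le o(1)+O(\varepsilon\|\xi_j\|)$. The bounds in Lemma 4.2 then give

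$$s_j=\varepsilon\Psi_{w_j}(\xi_j)+\langle\nabla\Psi_{w_j}(\xi_j),h_w\rangle=\langle\nabla\Psi_{w_j}(\xi_j),h_0(w_j)\rangle+o(1).$$

Some index has $\|\xi_j\|\le\varepsilon$, and for that index $s_j=\alpha+o(1)$. By (16), every maximizing index therefore satisfies $j\ge1$ and $\xi_j=o(1)$. For these indices, uniform continuity gives

$$\nabla^2\varphi_j(w)=\nu I+\nabla^2\Psi_{w_j}(\xi_j)=\nu I+B(w)+o(1).$$

*The Newton subproblem.* We conclude that $M=\mathrm{diag}(D,b)$, where

$$D=A-\nu I+\sum_{j=0}^J\lambda_j\nabla^2\varphi_j(w)=A+B(w)+o(1).$$

Apply the reduction with $D_0=A+B(w)$. By (14), $\tilde w_0=p(w)$. The assertion now follows from (19) and (21). □

**Theorem 4.1** *Let $n\ge4$ and $\mu>0$. Let $G$ be symmetric positive definite, with at least two eigenvalues, counted with multiplicity, greater than $4\mu$. There are a problem (1), (2) and a compact set $U$ with the following properties.*

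*(a) The mapping $F$ is affine and strongly monotone with modulus $\mu$. The functions $c_i$ are convex and real analytic, $S$ is compact, and Slater's condition holds.*

*(b) Exactly one constraint is active at $x^*$. Its gradient is nonzero and its multiplier is positive.*

*(c) The set $U\cap S$ has nonempty interior, and $x^*\notin U$.*

*(d) Every damped Newton sequence that starts in $U$ remains in $U$.*

**Proof.** Take the problem (17), (18) with $\varepsilon$ small. Lemmas 4.3 and 4.1(c) show that $[x,\bar x]\subset U$ for every $x\in U$ and every Newton point $\bar x$ at $x$. This proves (d).

Since the $\Psi_w$ are uniformly bounded, for small $\varepsilon$ we have $\varphi_j<\varphi_0$ everywhere for all $j\ge1$. Hence

$$S=\{(w,y)\mid w\in P,\ \varepsilon\varphi_0(w)\le y\le1\},$$

which is compact. Any fixed compact subset of the interior of $C$ lies in the interior of $P$ for small $\varepsilon$. In particular, $(w^\circ,\frac12)$ is a Slater point, and (a) follows. The interiors of $K$ and $C$ meet, so $U\cap S$ has nonempty interior.

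Write $x^*=(w^*,y^*)$. The last component of $F$ is positive on $S$, so $y^*=\varepsilon\varphi_0(w^*)<1$. The corresponding multiplier is $1+\varepsilon by^*>0$. The other stationarity equations give

$$\langle F_0(w^*),w^\circ-w^*\rangle\ge-O(\varepsilon).$$

Since $F_0(w^\circ)=0$, it follows that $w^*\to w^\circ$. Thus, for small $\varepsilon$, the point $w^*$ lies in the interior of $P$ and outside $K$. This proves (b) and (c).

Undoing the change of variables preserves these properties and, by (12), gives the modulus $\mu$. □

**Corollary 4.1** *For the problem in Theorem 4.1 and any lower semicontinuous function $\phi:R^n\to R$, there is a point $x\ne x^*$ such that $\phi(x+td)\ge\phi(x)$ for every Newton direction $d$ at $x$ and every $t\in[0,1]$.*

**Proof.** Take a minimizer of $\phi$ over $U$. □

Thus the Newton directions admit no merit function on this problem, even one designed for it. For scalar matrices, Theorems 3.1 and 4.1 combine into an exact statement.

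**Corollary 4.2** *Let $n\ge4$, $\mu>0$ and $G=\gamma I$ with $\gamma>0$. Consider the problems (1), (2) with modulus $\mu$, Slater's condition and bounded $S$. A damped Newton sequence converging to $x^*$ exists for every such problem and every starting point if and only if $\gamma\le4\mu$.*

# 5 Concluding remarks

For bounded feasible sets or feasible starting points, the condition $\|G\|<2\mu$ can be relaxed to $\|G\|\le4\mu$, with the Armijo test (11). In dimension four or more, no damping rule permits a larger constant. In particular, in these dimensions every fixed $G$ fails on some strongly monotone problem. The regularity assumed in [10] for superlinear convergence does not prevent this, by Theorem 4.1(b).

The obstruction needs both an asymmetric Jacobian and nonlinear constraints. If $F$ is a gradient, then (5) is a step of successive quadratic programming, and Han's penalty function [6] with a large parameter decreases along it for every $G$. If the constraints are affine, then (5) is the classical Newton subproblem [7] and does not involve $G$. In our example, the constraints that create the trap are redundant: they are strictly satisfied throughout $S$, and act only through their linearizations and Hessians.

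The construction uses many constraints and a large skew part $\omega$, and it is adapted to a fixed $G$. We have not determined the threshold for a single constraint or for quadratic constraints. The case $n\le3$, and the case in which exactly one eigenvalue of $G$ exceeds $4\mu$, also remain open.
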